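# Planning with Weak Actions: The Quasi-Polynomial Cost of Deep Nested Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the cost of evaluating a deep nested expectation in which every layer takes the larger of two nearly identical integrals. Equivalently, we determine the cost of planning with a simulator when actions only slightly perturb the dynamics. Suppose the horizon is $T$ and each action changes the transition law by $O(1/T)$ in $\chi^2$-divergence. For $T\ge\log^3(1/\varepsilon)$, we show that estimating the optimal value to accuracy $\varepsilon$ takes
$$T^{\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$$
samples in the worst case. The lower bound also holds for quantum algorithms. We extend both bounds to larger divergences and to Lipschitz rewards on Brownian paths. Finally, we show that polynomial cost is impossible even when actions have no effect on the noise and the controller has only three internal states.

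## 1 Introduction

Many quantities in machine learning are obtained by alternating integrals with nonlinearities. Examples include the value of a Markov decision process and the output of a network with averaging layers. Sampling evaluates them at a cost that does not depend on the size of the underlying spaces. The dependence on the number of layers is much less well understood.

**The Problem with Depth.** For general decision processes the cost is exponential in the horizon [Kearns et al., 2002]. The hard instances hide a reward behind one sequence of actions, and they rely on different actions leading to disjoint futures.

Many control problems lack this feature. When a controller steers a diffusion by a bounded drift, or tilts each step of a sampler by $O(T^{-1/2})$, the trajectory law of every policy has bounded $\chi^2$-divergence from one reference law. Nothing valuable can be hidden where ordinary simulation will not find it. In problems with exogenous inputs, the actions do not affect the noise at all. This leaves a basic question, which to our knowledge has remained open.

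*If actions have little or no influence on the randomness, can the optimal value be estimated at a cost polynomial in the horizon and the inverse accuracy?*

**Our Contribution.** The answer is no in both cases. First, we give a quasi-polynomial algorithm for problems of bounded influence. We then prove a lower bound that matches it up to a constant in the exponent. The lower bound holds for the simplest such problem, in which a controller slightly biases a sequence of coins. Next, we pass to continuous time, where the complexity is $\exp(\Theta(\log^2(1/\varepsilon)/\log\log(1/\varepsilon)))$. Finally, we prove a superpolynomial lower bound for exogenous noise by a separate construction.

## 2 Background

Throughout, $c$ and $C$ denote positive absolute constants, and $\lambda=\log(1/\varepsilon)$.

**Definition 2.1 (Bellman Networks).** A Bellman network of depth $T$ consists of measurable spaces $E_0,\dots,E_T$, a root $x_0\in E_0$, Markov kernels $P_1,\dots,P_A$ from each $E_t$ to $E_{t+1}$, and a reward $R:E_T\to[0,1]$. Its activations are $v=R$ on $E_T$ and
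$$v(x)=\max_{1\le a\le A}\int v(y)\,P_a(x,dy)\qquad(x\in E_t,\ t<T).$$
Its value is $v(x_0)$.

A state may record its whole history, so path-dependent rewards are included. An algorithm may sample from $P_a(x,\cdot)$ at any state it has seen, and may evaluate $R$. It *estimates* the value if its error is at most $\varepsilon$ with probability at least $3/4$. Costs are worst-case.

**Definition 2.2 (Influence).** A Bellman network has influence at most $\kappa$ if
$$\chi^2\big(P_a(x,\cdot)\,\|\,P_1(x,\cdot)\big)\le\kappa/T\qquad\text{for all }x,a.$$
We write $\mathrm{Cost}(T,\kappa,\varepsilon)$ for the least number of samples and evaluations that suffices to estimate every such network with $A=2$.

**Definition 2.3 (Coin Networks).** The coin network with bias $\beta$ has $E_t=\{\pm1\}^t$. Action $a\in\{\pm1\}$ appends a coin of mean $a\beta$. Its value $V(R)$ therefore satisfies
$$V(R)=\frac{V(R_+)+V(R_-)}2+\frac\beta2\,\big|V(R_+)-V(R_-)\big|,\tag{2.1}$$
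where $R_\pm$ is the table $R$ with its first coin fixed.

For $\beta^2\le1/2$, the influence of a coin network is $4\beta^2T/(1-\beta^2)\le8\beta^2T$. In our lower bounds the dynamics are known, and the algorithm may query any entry of $R$.

## 3 Networks of Bounded Influence

### 3.1 Related Work and a Comparison of Nested Simulation Bounds

Rainforth et al. [2018] analyzed nested Monte Carlo, whose rate deteriorates with depth. Sato et al. [2022] gave a similar analysis for graph neural networks. Syed and Wang [2023] recovered nearly the ordinary Monte Carlo rate at every fixed depth, and noted that their cost is exponential in the depth. Sun et al. [2026] obtained quantum speedups, again at fixed depth.

Polynomial dependence on depth is known under extra structure. Chen and Goldberg [2018] achieve it for optimal stopping at each fixed accuracy. Beck et al. [2020] obtain fully polynomial cost when each layer's nonlinearity has size $O(1/T)$. The nonlinearity in (2.1) has size $T^{-1/2}$, which corresponds to a gradient-dependent term in a differential equation. Hutzenthaler et al. [2022] handle a class of such terms for heat equations at polynomial cost. They use a gradient formula that is unavailable for general path-dependent rewards.

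| Setting | Cost | Authors |
|---|---|---|
| General planning | exponential in $T$ | Kearns et al. |
| Scalar Lipschitz nesting | $C_{T,\delta}\,\varepsilon^{-2-\delta}$ | Syed and Wang |
| Optimal stopping | at most $e^{O(\varepsilon^{-2})}T^{O(1/\varepsilon)}$ | Chen and Goldberg |
| Nonlinearity $O(1/T)$ | $\mathrm{poly}(T,1/\varepsilon)$ | Beck et al. |
| Bounded influence | $T^{\Theta(\lambda/\log\lambda)}$ | this paper |
| Exogenous noise, three states | at least $(\log T)^{\Omega(\lambda)}$ | this paper |

The coin network also appears in other settings. Its value is the largest mean of $R$ under a source of Santha and Vazirani [1986], a quantity that arises in online data poisoning [Mahloujifar and Mahmoody, 2017]. Its continuous limit is the ambiguity model of Chen and Epstein [2002].

### 3.2 Complexity Theory of Bellman Networks

We state the two bounds and then combine them. The proofs of the bounds are in the appendix.

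**Theorem 3.1 (Upper Bound).** Let $\kappa\ge1$, and let $k\ge4\kappa$ be an integer. There is an algorithm that uses $(ATk)^{O(k)}$ samples and arithmetic operations and has root mean square error at most
$$2\,(8e\kappa/k)^{k/2}$$
on every Bellman network of influence at most $\kappa$.

For $1\le\kappa\le\lambda$, put
$$K=\frac{\lambda}{\log(2\lambda/\kappa)},\qquad\text{so that}\qquad\kappa\le K\le2\lambda.$$

**Theorem 3.2 (Lower Bound).** There are constants $c,\varepsilon_0,\kappa_0>0$ with the following property. Suppose $\kappa/8\le\beta^2T\le\kappa$, and consider a randomized or quantum algorithm that estimates $V(R)$ for every $R:\{\pm1\}^T\to\{0,1\}$.

1. If $\varepsilon\le\varepsilon_0$, $1\le\kappa\le\lambda$ and $T\ge\lambda^3$, it makes at least $T^{cK}$ queries.
2. If $\varepsilon=1/10$, $\kappa\ge\kappa_0$ and $T\ge\kappa^3$, it makes at least $T^{c\kappa/\log\kappa}$ queries.

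**Corollary 3.3 (Complexity).** In the first range, $\mathrm{Cost}(T,\kappa,\varepsilon)=T^{\Theta(K)}$. In the second,
$$T^{c\kappa/\log\kappa}\le\mathrm{Cost}(T,\kappa,1/10)\le T^{C\kappa}.$$

*Proof.* For the lower bounds take $\beta^2T=\kappa/8$. For the first upper bound take $k=\lceil44K\rceil$ and put $y=2\lambda/\kappa$. Then $8e\kappa/k\le(\log y)/y\le y^{-1/2}$, so the error in Theorem 3.1 is at most $2\varepsilon^{11}\le\varepsilon/2$. For the second take $k=\lceil44\kappa\rceil$. Chebyshev's inequality completes both cases. ∎

In particular, for $\kappa=1$ and $\varepsilon=1/T$ the cost is $T^{\Theta(\log T/\log\log T)}$.

The algorithm is a multilevel Picard scheme [E et al., 2019]. We analyze it with a weighted energy estimate of the kind used for backward stochastic differential equations [El Karoui et al., 1997; Bender and Denk, 2007].

The main new ingredient is in the lower bound. To first order, the controller gains $\beta$ times the expected total variation of the martingale $\mathbb E[R\mid r_1,\dots,r_t]$. Over $n$ coins, steps of size $n^{-1/2}$ give variation of order $\sqrt n$. Rarer and larger steps with the same variance give much less. We construct martingales of the two kinds whose terminal tables have *identical* laws on every set of $cn^{1/4}$ entries.

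Nesting $k$ such blocks, with $n$ of order $T/k$, raises the query cost to $n^{\Omega(k)}$. The gap between the two values is still $(c\kappa/k)^{k/2}$, which has the same form as the error in Theorem 3.1.

## 4 Continuous Time and Exogenous Noise

### 4.1 Rewards on Continuous Paths

The depth $T$ often represents the resolution of a time discretization, so one might hope that regularity of the reward removes the difficulty. It does not. For $\xi:C[0,1]\to[0,1]$, define
$$U(\xi)=\sup_{|\alpha|\le1}\ \mathbb E\,\xi\Big(W+\int_0^\cdot\alpha_s\,ds\Big),$$
where $W$ is a Brownian motion and $\alpha$ is progressively measurable in its filtration.

**Theorem 4.1 (Lipschitz Rewards).** As $\varepsilon\to0$, the number of evaluations of $\xi$ that a randomized algorithm needs to estimate $U(\xi)$, over all $\xi$ that are $1$-Lipschitz in the supremum norm, is
$$\exp\big(\Theta(\lambda^2/\log\lambda)\big).$$

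For the upper bound we factor $\xi$ through a finite-dimensional map by sampling and piecewise linear interpolation, as Guss [2016] does for operator networks.

### 4.2 Actions with No Influence on the Noise

In a problem with exogenous inputs [Sinclair et al., 2023], the noise evolves independently of the actions. Actions affect only an internal state, which is updated from the action and the next input. If there are finitely many internal states, the Bellman recursion is a nested expectation with one channel per state.

**Theorem 4.2 (Three Internal States).** Let $\varepsilon$ be sufficiently small and $T\ge\lambda^3$. There is an explicit control problem driven by $T$ fair coins, with three internal states, three actions and total reward in $[0,1]$, in which only a terminal reward table is unknown. Every randomized algorithm that estimates its value makes at least
$$(\log T)^{c\lambda}$$
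queries to that table.

At $\varepsilon=1/T$ this is $T^{\Omega(\log\log T)}$. Here each block forces a binary search for a hidden time, and every probe of that search requires solving another block.

## 5 Conclusion

We have shown that weak actions reduce the cost of planning from exponential to quasi-polynomial, and no further. At bounded influence, the optimal exponent of the horizon has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Polynomial cost is not restored by Lipschitz rewards, by quantum queries, or by exogenous noise with a fixed number of internal states.

**Future Work.** We have not matched the constants in the exponents. At constant accuracy and large influence, our exponents differ by a factor $\log\kappa$. Theorem 4.2 rules out polynomial cost, but we do not have a matching upper bound for exogenous problems.

## References

- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.
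- C. Beck, A. Jentzen, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989, 2020.
- C. Bender, R. Denk. A forward scheme for backward SDEs. *Stochastic Process. Appl.*, 2007.
- J. Bertoin, J.-F. Le Gall. Stochastic flows associated to coalescent processes. *Probab. Theory Related Fields*, 2003.
- A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- Y. Chen, D. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
- Z. Chen, L. Epstein. Ambiguity, risk, and asset returns in continuous time. *Econometrica*, 2002.
- W. E, M. Hutzenthaler, A. Jentzen, T. Kruse. On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. *J. Sci. Comput.*, 2019.
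- N. El Karoui, S. Peng, M.-C. Quenez. Backward stochastic differential equations in finance. *Math. Finance*, 1997.
- D. Gavinsky, T. Lee, M. Santha, S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*, 2019.
- W. Guss. Deep function machines: Generalized neural networks for topological layer expression. arXiv:1612.04799, 2016.
- M. Hutzenthaler, A. Jentzen, T. Kruse. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. *Found. Comput. Math.*, 2022.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- S. Mahloujifar, M. Mahmoody. Blockwise p-tampering attacks on cryptographic primitives, extractors, and learners. *TCC*, 2017.
- J. Pitman. Coalescents with multiple collisions. *Ann. Probab.*, 1999.
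- T. Rainforth, R. Cornish, H. Yang, A. Warrington, F. Wood. On nesting Monte Carlo estimators. *ICML*, 2018.
- M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. System Sci.*, 1986.
- R. Sato, M. Yamada, H. Kashima. Constant time graph neural networks. *ACM TKDD*, 2022.
- A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 2013.
- S. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.
- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
- Y. Sun, G. Wang, J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.
- Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

## Appendix A: Theorems and Proofs

### A.1 The Upper Bound

*Proof of Theorem 3.1.* Write $P=P_1$, and let $\mathbb E_x$ refer to the chain $(X_s)$ with kernel $P$ started at $x\in E_t$. Put
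$$\phi=v-Pv=\max_a(P_a-P)v\ge0,\qquad\text{so that}\qquad v(x)=\mathbb E_x\Big[R(X_T)+\sum_{s=t}^{T-1}\phi(X_s)\Big].$$
For a bounded function $g$, let $\sigma_g^2=P(g^2)-(Pg)^2$. The Cauchy–Schwarz inequality gives
$$|(P_a-P)g|\le\sqrt{\kappa/T}\;\sigma_g.\tag{A.1}$$

**The algorithm.** Set $\rho=2\sqrt{\kappa/k}\le1$ and $M=\lceil256AT^2/\rho^4\rceil$. A rollout from $(x,a)$ takes its first step with $P_a$ and all later steps with $P$. Let $F_0=0$. For $j\ge1$, define
$$Q_j(x,a)=\operatorname{avg}_{M^j}\big[R(X_T)\big]+\sum_{i=1}^{j-1}\operatorname{avg}_{M^{j-i}}\Big[\sum_{s=t+1}^{T-1}(F_i-F_{i-1})(X_s)\Big],$$
$$F_j(x)=\max_aQ_j(x,a)-Q_j(x,1).$$
Here $\operatorname{avg}_N$ averages over $N$ independent rollouts from $(x,a)$, and every recursive call uses fresh randomness. The output is $\max_aQ_k(x_0,a)$.

If a call to $F_j$ costs $b_jM^j$, then $b_j\le AT(Cj+2\sum_{i<j}b_i)$. Hence the total cost is at most $(CATM)^k=(ATk)^{O(k)}$.

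**An energy estimate.** Let $\gamma=k/T$ and $w_s=(1+\gamma)^s\le e^k$. For a possibly random function $G$, define
$$\|G\|^2=\sup_{t<T,\ x\in E_t}\ T\,\mathbb E_x\sum_{s=t}^{T-1}w_sG(X_s)^2.$$
Since the weights increase,
$$w_t\,\mathbb E_x\Big(\sum_{s=t}^{T-1}G(X_s)\Big)^2\le\|G\|^2.\tag{A.2}$$
Suppose $g=Pg+f$ and $g=0$ on $E_T$. Young's inequality gives
$$g^2\le(1+\gamma)\big(P(g^2)-\sigma_g^2+f^2/\gamma\big).$$
Multiplying by $w_s$, taking expectations and telescoping yields
$$\|\sigma_g\|\le\gamma^{-1/2}\|f\|.\tag{A.3}$$

**The induction.** Put $D_j=\|F_j-\phi\|$ and $B=2\sqrt\kappa\,e^{k/2}$. We claim that $D_j\le B\rho^j$.

Since $0\le Pv\le v\le1$, we have $\sigma_v^2\le P(v^2)-v^2+2\phi$. Also $\mathbb E_x\sum_s\phi(X_s)\le1$. Thus $\mathbb E_x\sum_s\sigma_v(X_s)^2\le3$, and (A.1) gives $D_0^2\le3\kappa e^k\le B^2$.

Let $j\ge1$ and $f=\mathbb EF_{j-1}-\phi$. Let $g$ solve $g=Pg+f$ with zero terminal value. The expectations in $Q_j$ telescope, so
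$$Q_j(x,a)=P_a(v+g)(x)+N_a(x),\qquad\mathbb EN_a(x)=0.$$
Write $\mu=M^{-1/2}\le\rho/2$. By (A.2) and the induction hypothesis,
$$\sqrt{w_t\,\mathbb EN_a(x)^2}\le B\mu^j+\sum_{i=1}^{j-1}2B\mu^{j-i}\rho^{i-1}\le4B\mu\rho^{j-2}\le\frac{B\rho^j}{4T\sqrt A}.\tag{A.4}$$
Moreover,
$$|F_j-\phi|\le\max_a|(P_a-P)g|+2\max_a|N_a|.$$
By (A.1), (A.3) and Jensen's inequality, the first term has norm at most $\rho D_{j-1}/2$. By (A.4), the second has norm at most $B\rho^j/2$. This proves the claim.

Finally take $j=k$. By (A.2), $|g|\le D_{k-1}$ everywhere. Together with (A.4), this bounds the root mean square error of the output by
$$2B\rho^{k-1}=2\sqrt k\,(4e\kappa/k)^{k/2}\le2(8e\kappa/k)^{k/2}.\qquad∎$$

### A.2 The Value to First Order

Extend $V$ to real tables on $\{\pm1\}^n$ by (2.1). A policy chooses each sign $a_t$ as a function of $r_1,\dots,r_{t-1}$. Its density with respect to fair coins is $\Lambda_n$, where $\Lambda_t=\prod_{s\le t}(1+\beta a_sr_s)$. Backward induction gives
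$$V(g)=\max_{\text{policies}}\mathbb E[\Lambda_ng],\qquad\mathbb E\Lambda_t^2=(1+\beta^2)^t.$$
Consequently $V(a+bg)=a+bV(g)$ for $b\ge0$, and
$$|V(g)-V(g')|\le e^{\beta^2n/2}\|g-g'\|_{L^2}.\tag{A.5}$$

Let $g_t=\mathbb E[g\mid r_1,\dots,r_t]$. Write $g_t-g_{t-1}=r_td_t$, where $d_t$ depends only on earlier coins, and put $J(g)=\sum_t\mathbb E|d_t|$.

**Lemma A.1 (First Order Expansion).** If $0\le g\le1$ and $\beta^2n\le1$, then
$$|V(g)-\mathbb Eg-\beta J(g)|\le\beta^2n.$$

*Proof.* Telescoping $\mathbb E[\Lambda_tg_t]$ gives
$$\mathbb E[\Lambda_ng]-\mathbb Eg=\beta\sum_t\mathbb E[\Lambda_{t-1}a_td_t].$$
We have $\sum_t\mathbb Ed_t^2\le1/4$ and $\mathbb E(\Lambda_t-1)^2\le2\beta^2n$. By Cauchy–Schwarz, replacing each $\Lambda_{t-1}$ by $1$ changes the right side by at most $\beta^2n$. After this replacement its maximum over policies is $\beta J(g)$. ∎

### A.3 Indistinguishable Tables

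**Definition A.2.** A $(q,\alpha)$-*pair* of depth $N$ consists of random tables $G^0,G^1:\{\pm1\}^N\to\{0,1\}$ that have the same law on every set of fewer than $q$ entries and satisfy $\mathbb EV(G^1)-\mathbb EV(G^0)\ge\alpha$.

We first construct two step-size distributions that differ in their first moment and agree in the next several. We interpolate at squares, as in the dual polynomial of Špalek [2008].

**Lemma A.3 (Moment Matching).** Let $n$ be sufficiently large, $s=(2n)^{-1/2}$, $H=2^{16}$ and $q=\lfloor n^{1/4}/800\rfloor$. There are probability measures $\nu_0,\nu_1$ on $[0,1]$ whose moments of orders $2,\dots,q$ agree, with
$$\mathbb E_{\nu_1}p\ge s/2,\qquad\mathbb E_{\nu_0}p\le s/H,\qquad\mathbb E_{\nu_0}p^2=\mathbb E_{\nu_1}p^2\le s^2.$$

*Proof.* Let $\ell_0,\dots,\ell_q$ be the Lagrange weights that extrapolate a polynomial of degree at most $q$ from the nodes $0,1^2,\dots,q^2$ to the point $-1/8$. Then
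$$\ell_0=\prod_{i=1}^q\Big(1+\frac1{8i^2}\Big)\le e^{\pi^2/48}.$$
For $j\ge1$,
$$|\ell_j|\le\frac{\ell_0}{8j^2}\prod_{\substack{1\le i\le q\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{\ell_0}{8j^2}\cdot\frac{2(q!)^2}{(q-j)!\,(q+j)!}\le\frac{\ell_0}{4j^2}.$$
Hence $\sum_j|\ell_j|\le2$.

Set $p_j=Hs+8(H-1)sj^2$. These points lie in $[Hs,1]$, because $9Hsq^2\le1$. By an affine change of variable,
$$\sum_j\ell_jp_j^i=s^i\qquad(0\le i\le q).$$
Let $\ell_j^\pm$ be the positive and negative parts of $\ell_j$. Define
$$\nu_0=\frac12\sum_j\ell_j^+\frac{s^2}{p_j^2}\,\delta_{p_j},\qquad\nu_1=\frac12\delta_s+\frac12\sum_j\ell_j^-\frac{s^2}{p_j^2}\,\delta_{p_j},$$
and place the remaining mass of each measure at $0$. The extrapolation identity matches the moments of orders $2,\dots,q$. The inequalities follow from $p_j\ge Hs$ and $\sum_j|\ell_j|\le2$. ∎

The next construction runs a Wright–Fisher type jump chain along a tree. That this chain preserves polynomial degree is familiar from coalescent theory [Pitman, 1999; Bertoin and Le Gall, 2003].

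**Lemma A.4 (The Basic Pair).** If $n$ is sufficiently large and $\beta\sqrt n\le1/200$, there is a $(q,\beta\sqrt n/100)$-pair of depth $n$, where $q=\lfloor n^{1/4}/800\rfloor$.

*Proof.* To construct $G^b$, label the root of the binary tree of depth $n$ by $1/2$. If a node has label $x$, give each of its children, independently, the label
$$x+\eta,\qquad\eta=p\,(Z-x),\qquad p\sim\nu_b,\quad Z\sim\mathrm{Bernoulli}(x),$$
with $p$ and $Z$ independent. All labels remain in $[0,1]$. At each leaf, draw a bit whose mean is the leaf's label, independently given the labels. These bits form $G^b$.

**Equal marginals.** Let $\psi$ be a polynomial of degree $m\le q$. Since $\mathbb E(Z-x)=0$,
$$\mathbb E\psi(x+\eta)=\psi(x)+\sum_{j=2}^m\frac{\psi^{(j)}(x)}{j!}\;\mathbb Ep^j\;\big[x(1-x)^j+(1-x)(-x)^j\big].$$
The bracket has degree at most $j$, since its terms of degree $j+1$ cancel. The right side therefore has degree at most $m$, and by Lemma A.3 it does not depend on $b$.

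Now fix $m\le q$ leaves below a node. By induction from the leaves, the expected product of their bits, given the node's label, is a polynomial of degree at most $m$ that does not depend on $b$. Indeed, it is the product of the edge-averaged polynomials of the two children, whose degrees add. These products determine the joint law of the bits.

**Large variation for $b=1$.** Fix a node at depth $t-1$ with label $x$. Let $\eta_\pm$ be the increments to its children, and let $m_\pm$ be the averages of the table below them. At this node $d_t=(m_+-m_-)/2$. All later increments have conditional mean zero, so two applications of Jensen's inequality give
$$\mathbb E|d_t|\ge\tfrac12\mathbb E|\eta_+-\eta_-|\ge\tfrac12\mathbb E|\eta_+|=\mathbb Ep\cdot\mathbb E[x(1-x)].$$
Also $\mathbb E[x(1-x)]=\frac14(1-\mathbb Ep^2)^{t-1}\ge1/8$. Thus $\mathbb EJ(G^1)\ge ns/16$.

**Small variation for $b=0$.** We have $\mathbb E|d_t|\le\mathbb E|m_+-x|$. Decompose
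$$m_+-x=\sum_{j=0}^{n-t}S_j+S',$$
where $S_j$ averages the $2^j$ increments leading to depth $t+j$ in this subtree, and $S'$ averages the rounding errors at its leaves. Increments at a given depth are orthogonal. Therefore
$$\mathbb E|S_j|\le\tfrac12\min\big(s/H,\ 2^{-j/2}s\big)\le\frac{s\,2^{-j/4}}{2\sqrt H},\qquad\mathbb E|S'|\le\tfrac12\,2^{-(n-t)/2}.$$
Summing over $j$ and $t$ gives $\mathbb EJ(G^0)\le ns/64+2$.

The expected variations thus differ by at least $3ns/64-2\ge\sqrt n/50$. Both tables have expected average $1/2$. By Lemma A.1, their expected values differ by at least $\beta\sqrt n/50-2\beta^2n\ge\beta\sqrt n/100$. ∎

### A.4 The Lower Bound

**Lemma A.5 (Padding).** Let $\beta\le1/20$. Given a $(q,\alpha)$-pair, prepend $n$ coins and place an independent copy of $G^b$ below each of the $2^n$ prefixes. The result is a $(q,\alpha-2\beta)$-pair whose values have standard deviation at most $(3/4)^n$.

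*Proof.* Equality of marginals is preserved by independence. The map in (2.1) is $(1+\beta)/2$-Lipschitz in each argument. By the Efron–Stein inequality, each new level multiplies the variance by at most $(1+\beta)^2/2\le9/16$. After $j$ levels the standard deviation is at most $\frac12(3/4)^j$. The next level raises the mean by a nonnegative amount that is at most $\beta$ times this deviation. The total increase lies in $[0,2\beta]$. ∎

The marginal argument in the next lemma is the standard block composition of indistinguishable distributions [Sherstov, 2013; Bogdanov et al., 2016].

**Lemma A.6 (Composition).** Suppose a $(q,\alpha)$-pair of depth $N$, with $\alpha>0$, has values of standard deviation at most $\zeta$. If
$$kN\le T,\qquad\alpha^k>4\varepsilon,\qquad k\zeta e^{\beta^2T/2}\le\varepsilon/10,$$
then estimating $V$ at depth $T$ requires at least $q^k/2$ randomized or quantum queries.

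*Proof.* Let $R_0^b$ be the single bit $b$. Obtain $R_{i+1}^b$ by drawing $G^b$ and replacing each entry $b'$ by an independent copy of $R_i^{b'}$.

The tables $R_i^0$ and $R_i^1$ have the same law on every set of fewer than $q^i$ entries. For the induction step, consider a set of fewer than $q^{i+1}$ entries. Fewer than $q$ subtables contain $q^i$ or more of them. The bits that select those subtables have the same joint law for both values of $b$. In every other subtable, the law of the chosen entries does not depend on its selecting bit.

Put $\mu_b=\mathbb EV(G^b)$, and define
$$a_0^b=b,\qquad a_{i+1}^b=a_i^0+(a_i^1-a_i^0)\mu_b.$$
Then $\alpha^i\le a_i^1-a_i^0\le1$. Let $\zeta_i$ be the larger over $b$ of the root mean square deviation of $V(R_i^b)$ from $a_i^b$. Replace each subtable's value by the corresponding $a_i^{b'}$, and apply (A.5) and the affine property of $V$. This gives
$$\zeta_{i+1}\le\zeta+e^{\beta^2N/2}\zeta_i.$$
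Hence $\zeta_k\le\varepsilon/10$, and $|V(R_k^b)-a_k^b|\le\varepsilon$ with probability at least $0.99$.

Extend the tables to depth $T$ by ignoring the remaining coins. Thresholding an estimate at $(a_k^0+a_k^1)/2$ identifies $b$ with probability at least $0.74$. However, the acceptance probability of an algorithm making $Q$ queries is a polynomial in the entries of degree at most $Q$ in the randomized case, and at most $2Q$ in the quantum case [Beals et al., 2001]. If $2Q<q^k$, its expectation does not depend on $b$, a contradiction. ∎

*Proof of Theorem 3.2, part 1.* Take $n=\lfloor T/(10^5K)\rfloor$. Since $K\ge\kappa$, we have $\beta\sqrt n\le1/200$. For small $\varepsilon$ we also have $n\ge\sqrt T\ge\lambda^{3/2}$ and $q\ge T^{1/9}$.

Lemmas A.4 and A.5 give a pair of depth $2n$ with
$$\alpha=\beta\sqrt n/200,\qquad\zeta=(3/4)^n.$$
Write $y=2\lambda/\kappa\ge2$. Then $\alpha\ge c\sqrt{\kappa/K}\ge y^{-C}$ for some $C\ge1$. Set $k=\lfloor K/(2C)\rfloor$, so that
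$$\alpha^k\ge y^{-K/2}=\sqrt\varepsilon>4\varepsilon.$$
Clearly $2nk\le T$. The last condition of Lemma A.6 holds because $n\ge\lambda^{3/2}$ and $k,\kappa\le\lambda$. Finally, $K\ge\lambda/\log(2\lambda)$ is large, so $k\ge K/(4C)$. Thus $q^k/2\ge T^{cK}$. ∎

*Proof of Theorem 3.2, part 2.* Take $n=\lfloor1/(200\beta)^2\rfloor$. Then $n$ has order $T/\kappa$, so $n\ge c\kappa^2$, and $q\ge T^{1/9}$ for large $\kappa$. Lemmas A.4 and A.5 give a pair $G^0,G^1$ of depth $2n$ with standard deviation at most $(3/4)^n$, whose mean values satisfy $\mu_1-\mu_0\ge\alpha_0:=10^{-5}$.

We amplify this gap by repetition. Concatenate $m=\lceil8\alpha_0^{-2}\log\kappa\rceil$ blocks of $2n$ coins. At every prefix that starts a block, place an independent copy of $G^b$. Each path reads $m$ bits, one from each copy it meets. Its new table entry is $1$ exactly when the average of these bits is at least $(\mu_0+\mu_1)/2$. Fewer than $q$ paths read fewer than $q$ entries of each copy, so the new tables still have equal marginals.

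Call a copy *bad* if its value differs from $\mu_b$ by more than $\alpha_0/4$. By Chebyshev's inequality, the fraction $f$ of paths that meet a bad copy satisfies
$$\mathbb Ef\le16m\,\alpha_0^{-2}(3/4)^{2n}.$$
For large $\kappa$ the depth $2nm$ is at most $T$. By Cauchy–Schwarz, every policy then meets a bad copy with probability at most $e^{\kappa/2}\sqrt f$. The expectation of this bound is at most $1/\kappa$.

If $b=0$, then under every policy the bit read in a good copy has conditional mean at most $\mu_0+\alpha_0/4$. If $b=1$, playing optimally within each copy gives conditional mean at least $\mu_1-\alpha_0/4$ in every good copy. By the Azuma–Hoeffding inequality, the average of the bits deviates from the average of their conditional means by $\alpha_0/4$ in a given direction with probability at most $e^{-m\alpha_0^2/8}\le1/\kappa$. The new tables therefore form a $(q,1-4/\kappa)$-pair.

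Pad once more with $n$ coins. Since $\beta\le1/\kappa$, the result is a $(q,1-6/\kappa)$-pair of depth $(2m+1)n$, with $\zeta=(3/4)^n$. For a small constant $c$ and large $\kappa$, all three conditions of Lemma A.6 hold with $k=\lfloor c\kappa/\log\kappa\rfloor$ and $\varepsilon=1/10$. ∎

### A.5 Lipschitz Rewards

*Proof of Theorem 4.1.* Partition $[0,1]$ into $T$ intervals of length $h=1/T$.

**Upper bound.** Given a control $\alpha$, define a control $\bar\alpha\in\{\pm1\}$ that is constant on each interval and equals the sign of $\int_0^t(\alpha-\bar\alpha)$ at its left endpoint $t$, with ties broken arbitrarily. By induction this integral has absolute value at most $2h$ at grid points, and hence at most $4h$ everywhere. Restricting to such step controls therefore loses at most $4h$.

Replacing the controlled path by its piecewise linear interpolant changes the expected reward by at most $C\sqrt{h\log T}$, which bounds the expected maximum of the $T$ Brownian bridges.

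What remains is a Bellman network whose states are lists of increments and whose kernels append an $N(\pm h,h)$ variable. Its activations form a supermartingale under every step control and a martingale under the greedy one, so the two values agree. Its influence is $T(e^{4h}-1)\le8$. Take $T=\lceil\varepsilon^{-3}\rceil$ and apply Corollary 3.3 at accuracy $\varepsilon/2$.

**Lower bound.** Define $\delta$ by $\varepsilon=\delta^5/4$, and put $T=\lceil1/\delta\rceil$ and $\theta=\delta^4$. Write $\Delta_i$ for the $i$th increment of a path. Given a Boolean table $R$, set
$$\xi_0=R(\operatorname{sign}\Delta_1,\dots,\operatorname{sign}\Delta_T),\qquad\xi_1=\xi_0\cdot\min\Big(1,\ \min_i|\Delta_i|/\theta\Big).$$
A control moves each increment by at most $h$. The next sign therefore has conditional mean in $[-\beta,\beta]$, where $\beta=\mathbb P(|N(0,1)|\le\sqrt h)$, and constant controls attain both ends. Hence $U(\xi_0)=V(R)$, and $1/8\le\beta^2T\le1$.

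Under Wiener measure, some $|\Delta_i|$ is below $\theta$ with probability at most $T^{3/2}\theta$. By Girsanov's theorem, every controlled law has a density with second moment at most $e$. Thus, for small $\delta$,
$$|U(\xi_1)-U(\xi_0)|\le(eT^{3/2}\theta)^{1/2}\le\delta/2.$$

The function $\xi_1$ is $2/\theta$-Lipschitz. This is clear for two paths with the same signs. If their $i$th signs differ, both values lie between $0$ and $|\Delta_i-\Delta_i'|/\theta$. So $\xi=\theta\xi_1/2$ is $1$-Lipschitz, and each evaluation of $\xi$ reads at most one entry of $R$.

An $\varepsilon$-estimate of $U(\xi)$ gives a $\delta$-estimate of $V(R)$. Part 1 of Theorem 3.2, with $\kappa=1$, completes the proof. ∎

### A.6 Exogenous Noise

*Proof of Theorem 4.2.* Put $k=\lfloor\log_8(1/(3\varepsilon))\rfloor$ and $n=\lfloor T/(2k)\rfloor\ge\sqrt T$. We use $k$ blocks of $2n$ coins and ignore the remaining coins. Define
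$$a_0^b=b,\qquad c_j=\frac{a_j^0+a_j^1}2,\qquad g_j=\frac{a_j^1-a_j^0}2,\qquad a_{j+1}^0=c_j+\frac{g_j}4,\qquad a_{j+1}^1=c_j+\frac{g_j}2.$$
Then $a_k^1-a_k^0=8^{-k}>2\varepsilon$.

**The control problem.** The internal states are *wait*, *hold* and *done*, and the initial state is *wait*. Consider the block that is followed by $j$ further blocks.

- Just before each even-numbered coin, a waiting controller may bet on its sign or keep waiting.
- A correct bet leads to *hold*.
- An incorrect bet, or reaching the end of the block without betting, pays $c_j$ and leads to *done*, which is absorbing.
- At the end of the block, *hold* becomes *wait*. After the last block it instead receives the terminal table entry.

**One block.** Given $b\in\{0,1\}$, draw $i$ uniformly from $\{1,\dots,n\}$ and set $\tau=2i-1+b$. Give each prefix of length $\tau-1$ an independent uniform sign $S$. Define
$$G^b(r)=\tfrac12\big(1+S(r_1,\dots,r_{\tau-1})\,r_\tau\big).$$
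Compose these tables as in Lemma A.6 to obtain $R_j^b$.

We claim that the $j$-block problem with table $R_j^b$ has value exactly $a_j^b$. By induction, holding through the first of $j+1$ blocks is worth $c_j+g_jSr_\tau$. Any bet succeeds with probability $1/2$, so no policy gains more than $g_j/2$ over $c_j$.

If $\tau$ is even, betting on $S$ at time $\tau$ attains this gain. If $\tau$ is odd, a bet before $\tau$ gains nothing in expectation. After $\tau$ it is optimal to bet exactly when $Sr_\tau=1$, for an expected gain of $g_j/4$. This proves the claim, so an estimator must identify $b$ with probability at least $3/4$.

**Lazy samplers.** We use a simulation argument related to that of Gavinsky et al. [2019]. A *lazy sampler* answers queries with the law of a table indexed by $b$, but may postpone reading $b$. It has *rate* $\rho$ if, against every randomized strategy making a bounded number of queries,
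$$\mathbb P(\text{it reads }b)\le\rho\,\mathbb EN.$$
Here $N$ counts the queries up to and including the one that triggers the read, or all queries if there is no read.

We show that $G^b$ has a sampler of rate $2/m$, where $m=\lfloor\frac12\log_2n\rfloor$. First draw $i$. Say that a *hit* occurs when two queried strings first differ at position $2i-1$ or $2i$.

Before a hit, queries that share their first $2i-2$ coins also share their first $2i$ coins. For either value of $b$, their answers are equal and uniform, and different such groups are independent. The sampler can therefore answer without $b$. At the first hit, it reads $b$ and draws the table conditionally on $i$ and its earlier answers.

Fix a deterministic strategy that makes at least one query. Its decision tree has fewer than $2^m$ query nodes in its first $m$ levels. Each query adds at most one branching position to the prefix tree of queried strings. A hit within $m$ queries thus requires $i$ to lie in a fixed set of size less than $2^m$. By Markov's inequality,
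$$\mathbb P(\text{hit})\le\frac{2^m}n+\frac{\mathbb EN}m\le\frac2m\,\mathbb EN.$$
Averaging gives the same bound for randomized strategies.

**Composition.** The bit $R_0^b$ has a sampler of rate $1$. Suppose $R_j^b$ has one of rate $\rho$. To sample $R_{j+1}^b$, run an independent copy of that sampler for each subtable. Whenever a copy needs its bit, obtain it by querying the sampler for the top table $G^b$. This produces the correct law.

Stop the process when the top sampler reads $b$. Until a given sampler reads its bit, the rest of the system acts on it as a randomized strategy with independent randomness. Summing the rate bound over the subtables, the expected number of queries to the top sampler is at most $\rho$ times the expected total number of queries. The combined sampler therefore has rate $2\rho/m$. By induction, $R_k^b$ has a sampler of rate $(2/m)^k$.

Finally, run the estimator against this sampler for $b=0$ and $b=1$ with the same randomness. The two runs agree unless $b$ is read, so it must be read with probability at least $1/2$. The estimator therefore makes at least
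$$\tfrac12(m/2)^k\ge(\log T)^{c\lambda}$$
queries. ∎
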